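# A Short Convergence Proof for ASPDC by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang et al. showed that their stochastic primal–dual method ASPDC reduces the expected duality gap from $G_0$ to $\epsilon$ within $2n\log(2nG_0/\epsilon)$ iterations when $\lambda\ge 4/(n\gamma)$. This paper gives a simpler proof. One iteration adds an affine function to a lower model of the objective. Evaluating that function at the reflection of the old iterate through the new one gives the required progress in two lines. The proof uses nothing about convex conjugates beyond their definition. It gives the same constants for $\lambda\ge 2/(n\gamma)$ and any $\lambda$-strongly convex regularizer. We also prove the epoch bound that Liang et al. state for the variant ASPDC-i.

**Keywords:** stochastic optimization; empirical risk minimization; duality gap; affine minorant; linear convergence

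## 1. Introduction

We study the regularized empirical risk minimization problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+g(w)\Big\},\tag{1}$$

where the $x_i\in\mathbb R^d$ are feature vectors, the losses $\phi_i$ are convex and $\frac1\gamma$-smooth, and the regularizer $g$ is $\lambda$-strongly convex. Ridge regression, $\ell_2$-regularized logistic regression and the smooth hinge SVM are examples. With a star denoting the convex conjugate, the dual objective is

$$D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(\alpha_i)-g^*\Big(-\frac1n\sum_{i=1}^n\alpha_ix_i\Big).\tag{2}$$

Liang et al. [1] solve (1) by a method they call accelerated stochastic primal–dual coordinate ascent (ASPDC). Let $G_t=P(w^{(t)})-D(\alpha^{(t)})$ be its duality gap after $t$ iterations. Their main result [1, Lemma 2 and Theorem 1] assumes $\|x_i\|\le1$, $g(w)=\frac\lambda2\|w\|^2$ and $\lambda\ge\frac4{n\gamma}$. It states that

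$$E\,G_t\le 2n\Big(1-\frac1{2n}\Big)^tG_0,\tag{3}$$

and hence that $E\,G_t\le\epsilon$ once $t\ge2n\log(2nG_0/\epsilon)$. Our goal is an elementary proof of this result with the same constants.

**Paper Organization.** Section 2 compares earlier proofs, and Section 3 lists the assumptions and three elementary facts. Section 4 proves the main theorem. Section 5 treats ill-conditioned problems, and Section 6 concludes. Appendix A contains the remaining proofs. No cited result is used in any proof.

## 2. Related Work

Shalev-Shwartz and Zhang [2,3] analyzed stochastic dual coordinate ascent (SDCA) by showing that the expected dual increase is at least a fixed fraction of the gap. They expand the dual objective, insert a trial step of adjustable length, apply strong convexity of $\phi_i^*$, and regroup the terms into the gap. The proof in [1] follows this pattern. So does the recent short exposition of SDCA by Fareed and Lodhi [4], which also derives the strong convexity of $\phi_i^*$. One can avoid the trial step by bounding the squared dual step by a Fenchel–Young residual, as Zhao and Zhu [5, (3.13)] do for a deterministic method. That route still needs the curvature of $\phi_i^*$ and an expansion of $g^*$.

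Mairal's MISO [6] instead stores a lower bound for each summand and minimizes their average; Finito [7] is closely related. The work closest to ours is the analysis of MISO-Prox by Lin, Mairal and Harchaoui [8]. For $g=\frac\lambda2\|\cdot\|^2$ and $\lambda\ge\frac2{n\gamma}$, ASPDC is their method applied to the summands $\phi_i(x_i^Tw)+g(w)$, with $\mu=\lambda$ and $L=\lambda+1/\gamma$. Their Theorem 4.1 bounds the expected gap by $\tau^{-1}(1-\tau)^tG_0$, where $\tau\ge\min\{\frac\mu{4L},\frac1{2n}\}$. Under the hypotheses of [1], this already gives (3) for $n\ge4$. It also allows nonsmooth regularizers, and its proof does not use duality. As we recall that proof [8, Appendix D], it uses a sequence of lemmas to bound successive models against each other and to compute their affine difference, and then tunes an auxiliary evaluation point.

We therefore claim neither the rate nor the extension to nonsmooth $g$ as new. The use and comparison of lower models come from [6,8], and the final recursion comes from [2]. Our contribution is to reduce the one-step estimate to the midpoint identity for an affine function. This simplifies the proof in three ways:

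- **No conjugate calculus.** Strong convexity of $\phi_i^*$, smoothness of $g^*$, biconjugation and strong duality are not needed.
- **No computation of the step.** The proof never estimates the dual increment or expresses the new primal iterate in terms of it.
- **No auxiliary optimization.** There is no trial step or free parameter. The smoothness bound is applied once, at a reflected point.

## 3. Assumptions and Preliminary

All norms are Euclidean, and $E$ denotes expectation over the sampled indices.

**Assumption 1.** *Each $\phi_i:\mathbb R\to\mathbb R$ is convex and differentiable, and $\phi_i'$ is $\frac1\gamma$-Lipschitz for some $\gamma>0$.*

**Assumption 2.** *The function $g:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex for some $\lambda>0$. That is, for all $u,w$ and $\theta\in[0,1]$,*

$$g((1-\theta)w+\theta u)\le(1-\theta)g(w)+\theta g(u)-\frac\lambda2\theta(1-\theta)\|u-w\|^2.\tag{4}$$

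**Assumption 3.** *$\|x_i\|\le1$ for every $i$.*

Assumption 2 covers the regularizer $\frac\lambda2\|w\|^2$ analyzed in [1], and also $\frac\lambda2\|w\|^2+\sigma\|w\|_1$ for $\sigma\ge0$. Adding a finite convex function to $g$ preserves (4), and the sum has a unique minimizer. We write $w^*$ for the minimizer of $P$.

Recall that $\phi_i^*(\beta)=\sup_y\{\beta y-\phi_i(y)\}$. Call $\alpha$ *feasible* if every $\phi_i^*(\alpha_i)$ is finite. We take $\alpha^{(0)}$ to be feasible, since otherwise $G_0=\infty$ and there is nothing to prove. For feasible $\alpha$, define

$$F_i(w)=\phi_i(x_i^Tw),\qquad \ell_i(w)=\alpha_ix_i^Tw-\phi_i^*(\alpha_i),\qquad f(w,\alpha)=\frac1n\sum_{i=1}^n\ell_i(w)+g(w).$$

The function $f$ is the saddle function of [1]. By the definition of $g^*$, Equation (2) says that $D(\alpha)=\min_wf(w,\alpha)$.

**Lemma 1.** *Under Assumptions 1–3, the following hold for feasible $\alpha$.*

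*(a) $\ell_i\le F_i$ for every $i$. Consequently $D(\alpha)\le P(u)$ for every $u$.*

*(b) For any $w$, the unique maximizer of $\beta x_i^Tw-\phi_i^*(\beta)$ is $\beta=\phi_i'(x_i^Tw)$. The corresponding affine function $\ell_i^+(v)=\beta x_i^Tv-\phi_i^*(\beta)$ is the tangent of $F_i$ at $w$, and*

$$\ell_i^+(w)=F_i(w),\qquad \ell_i^+(v)\ge F_i(v)-\frac1{2\gamma}\|v-w\|^2\quad\text{for all }v.$$

*(c) If $w$ minimizes $f(\cdot,\alpha)$, then $f(u,\alpha)\ge D(\alpha)+\frac\lambda2\|u-w\|^2$ for all $u$.*

**Proof.** These are weak duality, the error bound for a tangent, and quadratic growth at a minimum. Appendix A.1 checks each from the definitions. □

## 4. Accelerated Stochastic Primal–Dual Coordinate Method

ASPDC alternates between maximizing $f$ over one random dual coordinate and minimizing $f$ over $w$. In [1], the first step is written in terms of the increment $\beta-\alpha_i$, and the second in terms of $\nabla g^*$. The iterates are the same as those below.

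**Algorithm 1** ASPDC [1]

1. Given a feasible $\alpha^{(0)}$, set $w^{(0)}=\arg\min_wf(w,\alpha^{(0)})$.
2. For $t=0,1,2,\dots$:
   - Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past.
   - Set $\alpha_i^{(t+1)}=\arg\max_\beta\{\beta x_i^Tw^{(t)}-\phi_i^*(\beta)\}$ and keep the other coordinates.
   - Set $w^{(t+1)}=\arg\min_wf(w,\alpha^{(t+1)})$.

By Lemma 1(b), all iterates are feasible. Each takes finitely many values, so the expectations below are finite. Put $D^*=\sup_\alpha D(\alpha)$. Lemma 1(a) gives $D^*\le P(u)$ for every $u$.

**Lemma 2.** *Under Assumptions 1–3, if $\lambda\ge\frac2{n\gamma}$, then for every $t\ge0$,*

$$E\,G_t\le2n\Big(1-\frac1{2n}\Big)^t\big(D^*-D(\alpha^{(0)})\big)\le2n\Big(1-\frac1{2n}\Big)^tG_0.$$

**Proof.** First, consider one iteration $(w,\alpha)\to(w^+,\alpha^+)$ with index $i$. It adds $h/n$ to $f(\cdot,\alpha)$, where $h=\ell_i^+-\ell_i$ is affine. By Lemma 1(a,b), $h(v)\ge-\frac1{2\gamma}\|v-w\|^2$ for all $v$. Since $w^+$ is the midpoint of $w$ and its reflection $2w^+-w$,

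$$h(w^+)=\frac12h(w)+\frac12h(2w^+-w)\ge\frac12h(w)-\frac1\gamma\|w^+-w\|^2.\tag{5}$$

Combining this with Lemma 1(c) gives

$$D(\alpha^+)=f(w^+,\alpha)+\frac{h(w^+)}n\ge D(\alpha)+\frac{h(w)}{2n}+\Big(\frac\lambda2-\frac1{n\gamma}\Big)\|w^+-w\|^2,\tag{6}$$

and the last term is nonnegative.

Second, the average of $h(w)=F_i(w)-\ell_i(w)$ over $i$ is $P(w)-f(w,\alpha)=P(w)-D(\alpha)$. Let $r_t=D^*-E\,D(\alpha^{(t)})\ge0$. Weak duality and the expectation of (6) give

$$r_t\le E\,G_t\le2n(r_t-r_{t+1}).\tag{7}$$

Finally, the outer terms of (7) give $r_{t+1}\le(1-\frac1{2n})r_t$. Hence $E\,G_t\le2nr_t\le2n(1-\frac1{2n})^tr_0$, and $r_0\le G_0$. □

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\lambda\ge\frac2{n\gamma}$. For $\epsilon>0$, ASPDC satisfies $E\big(P(w^{(t)})-D(\alpha^{(t)})\big)\le\epsilon$ at every iteration*

$$t\ge2n\log\frac{2n\big(P(w^{(0)})-D(\alpha^{(0)})\big)}\epsilon.$$

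**Proof.** By Lemma 2 and $1-a\le e^{-a}$, we have $E\,G_t\le2ne^{-t/(2n)}G_0\le\epsilon$. □

Taking $g=\frac\lambda2\|\cdot\|^2$ and $\lambda\ge\frac4{n\gamma}$ gives exactly Lemma 2 and Theorem 1 of [1].

**Remark 1.** The same argument works whenever $\rho=\frac1{n\lambda\gamma}<1$. Replace the reflection by $v=w+(w^+-w)/\rho$, so that $w^+=(1-\rho)w+\rho v$. Then (5) becomes

$$h(w^+)\ge(1-\rho)h(w)-\frac{n\lambda}2\|w^+-w\|^2,$$

and the squared terms in (6) cancel. Lemma 2 and Theorem 1 therefore hold with $n/(1-\rho)$ in place of $2n$. Under the hypothesis of [1], this is at most $4n/3$.

The condition $\rho<1$ is sharp. Let $d=n$, let $x_i$ be the $i$-th unit vector, and take $\phi_i(z)=z^2/(2\gamma)$ and $g=\frac\lambda2\|\cdot\|^2$. Then $w=-\alpha/(\lambda n)$, and an update multiplies $\alpha_i$ by $-\rho$. If $\rho\ge1$, no $|w_i|$ ever decreases. Since $D\le P(0)=0$, any $\alpha^{(0)}\ne0$ gives $G_t\ge P(w^{(t)})\ge P(w^{(0)})>0$ for all $t$.

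## 5. ASPDC for Ill-Conditioned Problems

For $\lambda\le\frac4{n\gamma}$, Liang et al. apply ASPDC to a sequence of more strongly regularized problems. Their parameters are

$$\kappa=\frac4{n\gamma}-\lambda,\qquad\eta=\frac\lambda{\lambda+2\kappa},\qquad\xi_s=(1+\eta^{-1})\big(P(0)-D(0)\big)\Big(1-\frac\eta2\Big)^{s-1}.$$

We assume $0<\xi_1<\infty$. If $\xi_1=0$, the starting point is already optimal, and if $\xi_1=\infty$, the epoch bound is vacuous.

**Algorithm 2** ASPDC-i [1]

1. Set $\widetilde w^1=0$ and $\widetilde\alpha^1=0$.
2. For $s=1,2,\dots$:
   - Run Algorithm 1 from $\widetilde\alpha^s$ with the regularizer $g_s(w)=g(w)+\frac\kappa2\|w-\widetilde w^s\|^2$.
   - Stop when the gap of this problem is at most $\frac{\eta\,\xi_s}{2(1+\eta^{-1})}$, and call the output $(\widetilde w^{s+1},\widetilde\alpha^{s+1})$.

The regularizer in [1] differs from $g_s$ by an additive constant, which affects neither the iterates nor the gaps.

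**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\lambda\le\frac4{n\gamma}$. Almost surely, every call in Algorithm 2 terminates, and $0\le P(\widetilde w^S)-P(w^*)\le\epsilon$ for every epoch $S\ge1+\frac2\eta\log(\xi_1/\epsilon)$.*

This is Theorem 2 of [1], although the appendix of that article does not include its proof. We give one in Appendix A.2. It is the standard argument for inexact proximal point iterations (compare [9]), using Nesterov's comparison along the segment to the optimum (see [6, Proposition 2.7]).

## 6. Conclusions and Future Work

The convergence of ASPDC comes down to inequalities (5) and (6). The new tangent keeps half of its improvement at the next iterate, up to a quadratic error, and strong convexity of the regularizer absorbs that error. The argument recovers the main theorem of [1] under weaker hypotheses and supplies the termination needed for ASPDC-i. We have not analyzed the variant with a fixed number of inner iterations [1, Algorithm 3], for which [1] states no theorem.

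## Appendix A

### Appendix A.1. Proof of Lemma 1

(a) The definition of $\phi_i^*$ gives $\beta y-\phi_i^*(\beta)\le\phi_i(y)$ for all $\beta$ and $y$. Hence $\ell_i\le F_i$, and $D(\alpha)\le f(u,\alpha)\le P(u)$.

(b) Let $z=x_i^Tw$. Equality holds in $\beta z-\phi_i^*(\beta)\le\phi_i(z)$ exactly when $z$ maximizes the differentiable concave function $y\mapsto\beta y-\phi_i(y)$, that is, when $\beta=\phi_i'(z)$. This identifies the maximizer. With $y=x_i^Tv$, it also shows that $\ell_i^+(v)=\phi_i(z)+\phi_i'(z)(y-z)$. Thus $\ell_i^+(w)=F_i(w)$, and Assumptions 1 and 3 give

$$F_i(v)-\ell_i^+(v)=\int_z^y\big(\phi_i'(a)-\phi_i'(z)\big)\,da\le\frac{(y-z)^2}{2\gamma}\le\frac{\|v-w\|^2}{2\gamma}.$$

(c) For $g=\frac\lambda2\|\cdot\|^2$, completing the square gives equality. In general, $f(\cdot,\alpha)$ satisfies (4), so for $0<\theta\le1$,

$$D(\alpha)\le f((1-\theta)w+\theta u,\alpha)\le(1-\theta)D(\alpha)+\theta f(u,\alpha)-\frac\lambda2\theta(1-\theta)\|u-w\|^2.$$

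Subtract $(1-\theta)D(\alpha)$, divide by $\theta$, and let $\theta\to0$. □

### Appendix A.2. Proof of Theorem 2

The regularizer $g_s$ is $\frac4{n\gamma}$-strongly convex. Feasibility does not depend on the regularizer, so each call starts with a finite gap. Condition on the preceding epochs. By Lemma 2, the expected gap of the inner iteration, continued without stopping, tends to zero. The tolerance is positive, so by Markov's inequality the probability that the call has not stopped by step $t$ also tends to zero. Hence all calls terminate almost surely.

Put $b_s=\xi_s/(1+\eta^{-1})$, so that the tolerance in epoch $s$ is $\eta b_s/2$. We show by induction that $P(\widetilde w^s)-P(w^*)\le b_s$. Since $b_1=P(0)-D(0)$, the case $s=1$ follows from Lemma 1(a).

For the inductive step, let $P_s(w)=P(w)+\frac\kappa2\|w-\widetilde w^s\|^2$ and $u=(1-\eta)\widetilde w^s+\eta w^*$, noting that $0<\eta\le1$. The stopping rule and Lemma 1(a) for the inner problem give

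$$P(\widetilde w^{s+1})\le P_s(\widetilde w^{s+1})\le P_s(u)+\frac\eta2b_s.$$

Since $P$ satisfies (4),

$$P_s(u)\le(1-\eta)P(\widetilde w^s)+\eta P(w^*)+\frac\eta2\big(\kappa\eta-\lambda(1-\eta)\big)\|\widetilde w^s-w^*\|^2.$$

The last term is nonpositive because $\lambda(1-\eta)=2\kappa\eta$. Therefore

$$P(\widetilde w^{s+1})-P(w^*)\le(1-\eta)b_s+\frac\eta2b_s=b_{s+1}.$$

Finally, $b_S\le\xi_1e^{-\eta(S-1)/2}\le\epsilon$ for the stated values of $S$. □
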